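# Structural Dual Adaptation Converges at Every Loop Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural dual adaptation (SDLA), due to Yu et al., sets the Lagrange multiplier of a constrained Markov decision process by minimizing a trajectory-weighted surrogate. Its convergence theorem needs a loop gain below one. For exact convergence it also needs an unbounded number of actor steps per dual update. This paper removes both requirements without changing the algorithm. With $K$ actor steps of mixing weight $\omega$, stability is governed by the loop gain multiplied by $h=1-(1-\omega)^K$. SDLA converges from every full-support initialization when this product, plus an explicit discretization term, is below one. The constant one is optimal for every $h$. In particular, one sufficiently small actor step per dual update gives convergence for all surrogate parameters. The admissible step does not depend on the number of states, the initial distribution, or the trajectory temperature. We also prove a finite-time residual bound, error floors, and a linear rate for all but finitely many budgets.

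**Index Terms:** Safe reinforcement learning, constrained Markov decision processes, natural policy gradient, delayed feedback.

## 1 Introduction

Safe reinforcement learning commonly enforces a cost budget through a multiplier $\lambda$ that penalizes the actor. In SDLA [1], the multiplier is a continuous function $\Lambda(\pi)$ of the policy, with strength set by a parameter $\beta$. It reaches the actor one iteration late.

The convergence theorem of Yu et al. [1, Theorem 4.1] is a contraction argument. It assumes $q<1$, where $q$ is a product of actor and dual Lipschitz constants and is proportional to $\beta$. The range of $\beta$ certified in [1] shrinks with the smallest initial-state probability. It is also exponentially small in the inverse trajectory temperature $1/\tau$. Yet the feasibility bound of [1] improves as $\beta$ grows, and its optimality result prescribes a value of $\beta$ that need not satisfy $q<1$.

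This paper analyzes the same updates at arbitrary gain. A damped actor stays close to the optimal policy for a *moving average of past multipliers*. The closed loop is therefore a perturbed scalar delay equation, which has an energy function even when it does not contract. Table 1 compares the guarantees.

**Table 1.** Guarantees for tabular SDLA. Here $q_0\le q$ is the exact loop gain, and $G,\varepsilon$ are defined in (4) and (6).

| | Yu et al. [1] | This paper |
|---|---|---|
| Condition | $q<1$ | $hq_0+4\sqrt{G\varepsilon}<1$ |
| Range of $\beta$ | small | all $\beta>0$, for small $\omega K$ |
| Actor steps for exact convergence | $K_t\to\infty$ | fixed $K$, including $K=1$ |
| Initial distribution | full support | arbitrary |
| Gain bound as $\tau\to0$ | exponential in $1/\tau$ | independent of $\tau$ |

The contributions are as follows.

**Convergence at every gain.** Theorem 4.1 gives last-iterate convergence under critic and dual errors. It assumes neither monotonicity nor uniqueness of the equilibrium, and Proposition 4.5 shows that uniqueness can fail.

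**A sharp threshold.** For every $h$, convergence can fail once $hq_0>1$ (Proposition 4.2). At high gain, the schedule $K_t\to\infty$ can itself prevent convergence.

**Feasibility and optimality.** Under Slater's condition with a large enough multiplier cap, large $\beta$ makes all but finitely many iterates feasible. For large $\tau$, the matched parameter of [1] gives convergence to the constrained optimum with no assumption on $q$.

## 2 Preliminary

### 2.1 Constrained Markov Decision Process

Consider a finite constrained Markov decision process (CMDP) $(\mathcal S,\mathcal A,P,r,c,\gamma,d)$ with $|\mathcal A|\ge2$, $0<\gamma<1$, $0\le r\le R_{\max}$, $0\le c\le1$, and any initial distribution $\rho$. The bound $c\le1$ is a normalization: dividing $c,d$ by $C_{\max}$, multiplying multipliers by $C_{\max}$, and multiplying $\beta$ by $C_{\max}^2$ leaves SDLA unchanged.

Let $R,C$ be the discounted reward and cost returns, with means $J^r(\pi),J^c(\pi)$. Fix $\alpha>0$ and let $H(\pi)$ be the discounted policy entropy. The regularized CMDP maximizes $J_\alpha=J^r+\alpha H$ subject to $J^c\le d$.

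Write $r_\lambda=r-\lambda c$. The soft values of a policy satisfy
$$
Q_\lambda^\pi=r_\lambda+\gamma PV_\lambda^\pi,\qquad
V_\lambda^\pi(s)=\sum_a\pi(a|s)\big[Q_\lambda^\pi(s,a)-\alpha\log\pi(a|s)\big].
$$
The *soft-optimal* policy for a reward is the unique policy that maximizes the soft value at every state. Let $B(\lambda)$ be this policy for $r_\lambda$. It maximizes $J_\alpha-\lambda J^c$, and it is the actor response of [1] when $\rho$ has full support.

### 2.2 Related Methods

Last-iterate guarantees for regularized CMDPs are known for dual descent and bisection [2], and for regularized primal–dual gradients [3]. Lu et al. [4] allow one actor step per dual step without a coverage assumption. Belouadah et al. [5] prove local stability of a predictive dual update. These methods move the multiplier using Lagrangian gradients, and the global results rest on convex duality. The SDLA signal contains an exponentially tilted cost that can *increase* with the multiplier along the curve $B(\lambda)$, so those arguments do not apply. To our knowledge, [1] is the only earlier convergence analysis of SDLA.

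Several earlier ideas enter the proofs. Policies correspond to rewards modulo potential shaping [6], [7]. The natural policy gradient flow follows a path of regularized optimal policies [8], and Lemma 3.3 is a discrete counterpart for a changing reward. For long inner loops we use the bound of Cen et al. [9], as [1] does.

Hillam [10] proved that averaging makes the undelayed iteration of any Lipschitz interval map converge. The delayed iteration is Clark's equation [11], and our energy is of the two-time type used for parallel network dynamics [12]. The level-crossing and cone arguments in Appendix B.5 are standard in stochastic approximation [13] and hyperbolic dynamics.

### 2.3 Policies as Rewards

For $y:\mathcal S\times\mathcal A\to\mathbb R$, put $\operatorname{sp}y=\max y-\min y$ and $\operatorname{osc}y=\max_s\operatorname{sp}y(s,\cdot)$. Define
$$
\mathcal N=\{f-\gamma Pf:f\in\mathbb R^{\mathcal S}\},\qquad
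\|y\|_*=\min_{n\in\mathcal N}\operatorname{sp}(y+n).
$$
The space $\mathcal N$ contains the constants, so $\|\cdot\|_*$ is a norm on the quotient by $\mathcal N$. For full-support policies, let
$$
d_H(\pi,\pi')=\operatorname{osc}(\log\pi-\log\pi').
$$
This metric dominates both $\|\log\pi-\log\pi'\|_\infty$ and $\|\pi-\pi'\|_\infty$.

**Lemma 2.1 (Reward coordinates).** *Let $\pi,\pi'$ have full support. Put $A_\lambda^\pi=Q_\lambda^\pi-\alpha\log\pi-V_\lambda^\pi$ and $z=\|\alpha\log\pi-r_\lambda\|_*$.*

*(a) The policy $\pi$ is soft-optimal for $y$ if and only if $\alpha\log\pi-y\in\mathcal N$.*

*(b) $\alpha(1-\gamma)d_H(\pi,\pi')\le\|\alpha\log\pi-\alpha\log\pi'\|_*$.*

*(c) $A_\lambda^\pi\equiv r_\lambda-\alpha\log\pi$ modulo $\mathcal N$. Both $\operatorname{osc}A_\lambda^\pi$ and $\|Q_\lambda^{B(\lambda)}-Q_\lambda^\pi\|_\infty$ are at most $z/(1-\gamma)$.*

All proofs are in Appendix B.

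## 3 Structural Dual Adaptation

### 3.1 Surrogate Dual and Updates

Fix $\beta,\tau>0$ and a multiplier cap $L>0$. Following [1], $\Lambda(\pi)$ is the minimizer over $[0,L]$ of
$$
g_\pi(\lambda)=\tau\log\mathbb E_\pi e^{(R-\lambda C)/\tau}+\lambda\big(d-J^c(\pi)\big)+\frac{\lambda^2}{2\beta}.
$$
Let $m_\pi(\lambda)$ and $\varsigma^2$ be the mean and variance of $C$ under the trajectory law tilted by $e^{(R-\lambda C)/\tau}$. Differentiation gives
$$
g_\pi'(\lambda)=d-J^c(\pi)-m_\pi(\lambda)+\lambda/\beta,\qquad g_\pi''(\lambda)=1/\beta+\varsigma^2/\tau. \tag{1}
$$

Fix $\omega\in(0,1]$ and $K\ge1$. Start from a full-support $\pi_0$ and $\lambda_0\in[0,L]$. Outer iteration $t$ sets $\pi_t^0=\pi_t$ and performs
$$
\pi_t^{k+1}(a|s)\propto\pi_t^k(a|s)^{1-\omega}e^{\omega\widehat Q_t^k(s,a)/\alpha},\qquad \pi_{t+1}=\pi_t^K, \tag{2}
$$
where $\|\widehat Q_t^k-Q_{\lambda_t}^{\pi_t^k}\|_\infty\le\xi_t\le\bar\xi$. The delayed multiplier satisfies
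$$
\lambda_{t+1}\in[0,L],\qquad|\lambda_{t+1}-\Lambda(\pi_t)|\le\zeta_t. \tag{3}
$$
These are the updates of [1] with $K_t=K$.

Let $F=\Lambda\circ B$. The *loop gain* $q_0$ is the least Lipschitz constant of $F$ on $[0,L]$. The constant $q$ of [1] is one such Lipschitz constant, so $q_0\le q$. The equilibria are the pairs $(B(\bar\lambda),\bar\lambda)$ with $\bar\lambda$ in
$$
\mathcal E=\{\lambda\in[0,L]:F(\lambda)=\lambda\}.
$$

### 3.2 Structural Properties

The equilibria are determined by a function that does not depend on the budget:
$$
S(\lambda)=J^c(B(\lambda))+m_{B(\lambda)}(\lambda)-\lambda/\beta.
$$
Call $d$ *regular* if it is not $S(0)$, $S(L)$, or a critical value of $S$ on $[0,L]$.

**Lemma 3.1 (Finitely many equilibria).** *The function $S$ is real analytic, $\mathcal E$ is finite and nonempty, and all but finitely many budgets are regular. If $d$ is regular and $\bar\lambda\in\mathcal E$, then $\Lambda$ is continuously differentiable near $B(\bar\lambda)$ and $F'(\bar\lambda)\ne1$.*

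Define
$$
D=\frac{R_{\max}+L+\alpha\log|\mathcal A|}{1-\gamma}+\bar\xi,\qquad
G=\max\left\{1,\ \frac{\beta+(1-\gamma)\sqrt{\beta D}}{2\alpha(1-\gamma)^3}\right\}. \tag{4}
$$

**Lemma 3.2 (Temperature-free sensitivity).** *For every $\tau>0$ and all full-support $\pi,\pi'$,*
$$
|\Lambda(\pi)-\Lambda(\pi')|\le G\alpha(1-\gamma)d_H(\pi,\pi')\le G\|\alpha\log\pi-\alpha\log\pi'\|_*.
$$
*In particular, $q_0\le G$.*

A strong tilt can make $m_\pi$ more sensitive to the policy, but only through a term proportional to $\varsigma$. The curvature $\varsigma^2/\tau$ in (1) offsets that term.

### 3.3 Closed-Loop Multiplier Tracking

Put $b=(1-\omega)^K$ and $h=1-b$. Define the averaged multiplier $\mu_t\in[0,L]$, its lag $v_t$, and the tracking error $w_t$ by
$$
\begin{gathered}
\mu_0=\lambda_0,\qquad \mu_{t+1}=b\mu_t+h\lambda_t,\qquad v_t=\lambda_t-\mu_t,\\
w_t=\alpha\log\pi_t-r_{\mu_t},\qquad W_t=\|w_t\|_*.
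\end{gathered} \tag{5}
$$
The algorithm never computes these quantities. With $\chi=1-(1-\gamma)\omega$, let
$$
\varepsilon=\min\left\{\frac{\omega D}{\alpha(1-\gamma)},\ \frac{30\chi^{K-1}}{1-\gamma}\right\}. \tag{6}
$$
Set $\Gamma=10$ if the first entry attains the minimum, and $\Gamma=20/[\omega(1-\gamma)^2]$ otherwise. Let $t_0$ be the least positive integer with $b^{t_0}\alpha\operatorname{osc}(\log\pi_0)\le D$.

**Lemma 3.3 (The actor tracks the averaged multiplier).** *Suppose $\varepsilon\le1/16$. For $t\ge t_0$, we have $W_t\le6D$ and*
$$
W_{t+1}\le\Big(1-\frac h2\Big)W_t+\frac h2\big(\varepsilon|v_t|+\Gamma\xi_t\big), \tag{7}
$$
$$
\|w_{t+1}-bw_t\|_*=O\big((W_t+|v_t|)^2+\xi_t\big). \tag{8}
$$

*Proof sketch.* Modulo $\mathcal N$, an exact actor step averages $\alpha\log\pi$ with $r_{\lambda_t}$. The only discrepancy is a log-normalizer, which is quadratic in the soft advantage. Appendix B.4 gives the full proof.

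The discretization error in (7) is proportional to $|v_t|$ and vanishes at equilibrium. This is why a fixed $K$ leaves no error floor.

## 4 Theoretical Guarantees

### 4.1 Convergence

Write $\eta_t=\zeta_t+G\Gamma\xi_t$ and $\delta=1-hq_0$. Progress is measured by the distance to the equilibria and by the fixed-point residual:
$$
\begin{aligned}
\mathrm{Err}_t&=\min_{\bar\lambda\in\mathcal E}\big\{d_H(\pi_t,B(\bar\lambda))+|\lambda_t-\bar\lambda|\big\},\\
\mathrm{Res}_t&=\alpha(1-\gamma)d_H(\pi_t,B(\lambda_t))+|\lambda_t-\Lambda(\pi_t)|.
\end{aligned}
$$

**Theorem 4.1 (Convergence of SDLA at every gain).** *Let $\alpha,\beta,\tau,L>0$ be arbitrary, and suppose*
$$
hq_0+4\sqrt{G\varepsilon}<1. \tag{9}
$$
*This holds in particular whenever*
$$
\omega K\le\frac{\alpha(1-\gamma)}{20\,GD}. \tag{10}
$$
*Then the updates (2)–(3) have the following properties from every full-support initial policy.*

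*(i) **Convergence.** If $\xi_t,\zeta_t\to0$, then $(\pi_t,\lambda_t)$ converges to a single equilibrium.*

*(ii) **Finite-time bound.** There is an absolute constant $C_0$ such that, for all $T\ge t_0$,*
$$
\sum_{t=t_0}^T\mathrm{Res}_t^2\le\frac{C_0}{\delta^4}\left(\frac{G^2D^2}{h}+\sum_{t=t_0}^T\eta_t^2\right).
$$

*(iii) **Error floor.** If $\eta_t\le\eta$ for all large $t$, then $\limsup_t\mathrm{Err}_t\le\psi(\eta)$. The function $\psi$ is independent of the initialization and the error sequences, and $\psi(\eta)\to0$ as $\eta\to0$. For regular $d$, $\psi(\eta)=O(\eta)$.*

*(iv) **Linear rate.** If $d$ is regular and $\xi_t+\zeta_t=O(\vartheta^t)$ with $0<\vartheta<1$, then $\mathrm{Err}_t=O(\nu^t)$ for some $\nu<1$.*

Condition (10) permits $K=1$ and involves none of $|\mathcal S|$, $\rho$, $\tau$, or $d$. Its right side has order $1/\beta$ as $\beta\to\infty$.

The parameter range of [1] is also covered. If $q<1$, the equilibrium is unique, and (9) holds for every $\omega\in(0,1]$ once $K$ is a large enough constant. The term proportional to $\chi^{K-1}$ in the error floor of [1] then disappears.

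### 4.2 Sharpness

Fix $h\in(0,1]$ and take $\omega=1-(1-h)^{1/K}$. Then $\varepsilon\to0$ as $K\to\infty$, so $hq_0<1$ suffices for all large $K$. The constant one cannot be increased.

**Proposition 4.2 (Failure above the threshold).** *Let $h\in(0,1]$ and $\beta>1/h$. There is a one-state, two-action CMDP with $\gamma=1/2$, $\alpha=R_{\max}=1$, and $L=2$ such that the following holds for all large $\tau$. The equilibrium is unique and $q_0\le\beta$. For any $\omega$ and any schedule $K_t$ with $1-(1-\omega)^{K_t}\to h$, exact SDLA converges only if it starts at the equilibrium.*

For $K=1$ and these values of $\gamma,\alpha,R_{\max},L,|\mathcal A|$, the step threshold valid for all CMDPs and temperatures is therefore $\Theta(1/\beta)$. We do not claim that the correction $4\sqrt{G\varepsilon}$, or the dependence of (10) on the other parameters, is optimal.

### 4.3 Feasibility

**Corollary 4.3 (Eventual feasibility).** *Suppose $J^c(\pi_s)\le d-\sigma$ for some policy $\pi_s$ and $\sigma>0$. Put $\Delta=\max_\pi J_\alpha(\pi)-J_\alpha(\pi_s)$ and assume $L>\Delta/\sigma$. The limit $\bar\pi$ in Theorem 4.1(i) satisfies*
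$$
J^c(\bar\pi)<\max\left\{d,\ \frac{d+L/\beta}{1+e^{-D/\tau}}\right\}.
$$
*If $\beta\ge Le^{D/\tau}/d$, only finitely many iterates violate the constraint.*

### 4.4 Optimality

Suppose $J^c(B(\lambda^\star))=d>0$ for some $\lambda^\star\in(0,L)$. Then $B(\lambda^\star)$ solves the regularized CMDP. The matched parameter of [1] is
$$
\beta^\star(\tau)=\lambda^\star/m_{B(\lambda^\star)}(\lambda^\star).
$$

**Corollary 4.4 (Optimality without small gain).** *There is $\tau_0$ such that, for $\tau\ge\tau_0$ and $\beta=\beta^\star(\tau)$, the budget is regular and $\mathcal E=\{\lambda^\star\}$. Under (9) or (10), SDLA with vanishing errors converges to $(B(\lambda^\star),\lambda^\star)$. The rate is linear if the errors decay geometrically.*

The restriction on $\tau$ cannot simply be dropped, and Theorem 4.1 cannot assert uniqueness.

**Proposition 4.5 (Multiple equilibria).** *There is a strictly feasible four-state CMDP in which SDLA has at least three equilibria at $\tau=1$ and $\beta=\beta^\star(1)$.*

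## 5 Conclusion

Damping the actor replaces the small-gain condition for SDLA by $hq_0<1$, up to a discretization term, and this threshold is sharp. All surrogate parameters therefore admit a convergent single-loop implementation. The results concern tabular policies and one constraint. The linear rate depends on the instance and is not claimed at the finitely many irregular budgets.

## Appendix A: Notation Table

| Symbol | Meaning |
|---|---|
| $B,\ \Lambda,\ F$ | Actor response, dual response, and their composition |
| $q_0,\ G$ | Exact loop gain and explicit sensitivity bound |
| $b,\ h,\ \delta$ | $(1-\omega)^K$, $1-b$, and $1-hq_0$ |
| $\mu_t,\ v_t,\ W_t$ | Averaged multiplier, lag, and tracking error |
| $\varepsilon,\ \Gamma,\ \eta_t$ | Discretization factor, critic-error factor, and combined error |

## Appendix B: Proofs

### B.1 Proof of Lemma 2.1

(a) The soft-optimal policy for $y$ satisfies $\alpha\log\pi=y+\gamma PV-V$, where $V$ is the optimal soft value. Conversely, suppose this identity holds for some $V$. Exponentiating and summing over actions shows that $V$ solves the soft Bellman equation, so $\pi$ is soft-optimal.

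(b) By (a), choose rewards $y,y'$ for $\pi,\pi'$ with $\operatorname{sp}(y-y')=\|\alpha\log\pi-\alpha\log\pi'\|_*$. The difference of their optimal soft $Q$-functions lies between $\min(y-y')/(1-\gamma)$ and $\max(y-y')/(1-\gamma)$. It equals $\alpha\log\pi-\alpha\log\pi'$ up to a function of the state.

(c) We have $A_\lambda^\pi=r_\lambda-\alpha\log\pi+\gamma PV_\lambda^\pi-V_\lambda^\pi$. This is the ordinary advantage of $\pi$ for the reward $r_\lambda-\alpha\log\pi$. Adding an element of $\mathcal N$ to a reward does not change its advantage. We may thus use a reward of span $z$, which gives $\operatorname{osc}A_\lambda^\pi\le z/(1-\gamma)$.

Finally, $\pi$ is soft-optimal for some $y$ with $\operatorname{sp}(y-r_\lambda)=z$. Comparing both policies with the optimal soft value for $y$ gives
$$
0\le V_\lambda^{B(\lambda)}-V_\lambda^\pi\le\frac{\max(r_\lambda-y)+\max(y-r_\lambda)}{1-\gamma}=\frac z{1-\gamma}.
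$$
Applying $\gamma P$ gives the bound for $Q$. ∎

### B.2 Proof of Lemma 3.1

**Analyticity.** Let $Z(\pi,u,u')=\mathbb E_\pi e^{uR+u'C}$. Define $Z_n$ in the same way, with returns truncated to $n$ terms. Each $Z_n$ is polynomial in $\pi$ and entire in $(u,u')$.

Allow complex $\pi$ with $\sum_a\pi(a|s)=1$ and $\sum_a|\pi(a|s)|<\gamma^{-1/2}$. The complex measure on paths with $n+1$ actions has total variation at most $\gamma^{-(n+1)/2}$. Since the rows of $\pi$ sum to one, $Z_n$ and $Z_{n+1}$ are both integrals against this measure. For bounded $(u,u')$, their integrands differ by $O(\gamma^n)$. Hence $|Z_{n+1}-Z_n|=O(\gamma^{n/2})$ locally uniformly, and $Z$ is holomorphic.

The derivative $\partial_{u'}\log Z$ equals $m_\pi(\lambda)$ at $(u,u')=(1/\tau,-\lambda/\tau)$ and equals $J^c(\pi)$ at $(0,0)$. The soft-optimal policy is analytic in the reward by the implicit function theorem, because the soft Bellman equation has invertible Jacobian $I-\gamma P^\pi$. Consequently
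$$
M(\lambda,1/\tau):=m_{B(\lambda)}(\lambda)\ \text{ extends analytically to }\mathbb R^2,\qquad M(\lambda,0)=J^c(B(\lambda)). \tag{11}
$$
So $S$ is analytic on $\mathbb R$. It is nonconstant, since $S(\lambda)+\lambda/\beta$ is bounded. Thus $S-d$ and $S'$ have finitely many zeros in $[0,L]$.

**Equilibria.** By (1), $g_{B(\lambda)}'(\lambda)=d-S(\lambda)$. Hence $\lambda\in\mathcal E$ exactly when one of the following holds:
$$
\lambda=0,\ S(0)\le d;\qquad 0<\lambda<L,\ S(\lambda)=d;\qquad \lambda=L,\ S(L)\ge d. \tag{12}
$$
This set is finite, and it is nonempty by the intermediate value theorem.

Let $d$ be regular. At an endpoint equilibrium the inequality in (12) is strict, so $\Lambda$ is locally constant and $F'=0$. At an interior equilibrium, the implicit function theorem makes $\Lambda$ analytic nearby and gives
$$
F'(\bar\lambda)-1=S'(\bar\lambda)/g_{B(\bar\lambda)}''(\bar\lambda)\ne0.\qquad∎
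$$

### B.3 Proof of Lemma 3.2

Let $f=\log\pi'-\log\pi$, $\ell=\operatorname{osc}f$, and $\pi_\theta\propto\pi e^{\theta f}$ for $\theta\in[0,1]$. Let $\mathcal F_j$ be generated by $(s_0,a_0,\dots,s_j)$, and put
$$
U_j=f(s_j,a_j)-\sum_a\pi_\theta(a|s_j)f(s_j,a).
$$
Given $\mathcal F_j$, this score has mean zero under $\pi_\theta$ and range at most $\ell$.

For a smooth function $X$ of $(R,C)$,
$$
\partial_\theta\mathbb E_{\pi_\theta}X=\sum_{j\ge0}\mathbb E_{\pi_\theta}[XU_j].
$$
For truncated returns this is the likelihood-ratio formula. Its $j$th term is $O(\gamma^j)$ uniformly in $\theta$ and in the truncation, because $X$ has conditional range $O(\gamma^j)$ given $\mathcal F_j$. The formula therefore passes to the limit.

We use the fact that a covariance is at most one quarter of the product of the two ranges, in absolute value. Given $\mathcal F_j$, the range of $C$ is at most $\gamma^j/(1-\gamma)$. Hence
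$$
|\partial_\theta J^c(\pi_\theta)|\le\frac{\ell}{4(1-\gamma)^2}.
$$

Fix $\lambda\in[0,L]$. Write $m=m_{\pi_\theta}(\lambda)$ and use tildes for the tilted law. The quotient rule gives
$$
\partial_\theta m=\sum_j\widetilde{\mathbb E}[(C-m)U_j]
=\sum_j\widetilde{\mathbb E}\Big[\widetilde{\operatorname{Cov}}(C,U_j|\mathcal F_j)+\big(\widetilde{\mathbb E}[C|\mathcal F_j]-m\big)\widetilde{\mathbb E}[U_j|\mathcal F_j]\Big].
$$
The covariance terms again contribute at most $\ell/[4(1-\gamma)^2]$.

Given $\mathcal F_j$, the exponent $(R-\lambda C)/\tau$ has range at most $x_j=\gamma^jD/\tau$. Multiply this exponent by a parameter running from $0$ to $1$. The conditional tilted mean of $U_j$ starts at zero. Its derivative is a covariance, of size at most $\ell x_j/4$. Thus
$$
\big|\widetilde{\mathbb E}[U_j|\mathcal F_j]\big|\le\ell\min\{1,x_j/4\}\le\ell\sqrt{x_j}/2.
$$
Also $\widetilde{\mathbb E}\big|\widetilde{\mathbb E}[C|\mathcal F_j]-m\big|\le\varsigma$ and $\sum_j\gamma^{j/2}\le2/(1-\gamma)$. It follows that
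$$
|\partial_\theta g_{\pi_\theta}'(\lambda)|\le\frac{\ell}{2(1-\gamma)^2}+\frac{\ell\varsigma\sqrt{D/\tau}}{1-\gamma}.
$$

The unique real zero of $g_{\pi_\theta}'$ is continuously differentiable in $\theta$, with derivative $-\partial_\theta g'/g''$. Its projection onto $[0,L]$ is $\Lambda(\pi_\theta)$. By (1), $g''\ge\max\{1/\beta,\,2\varsigma/\sqrt{\beta\tau}\}$. So for almost every $\theta$,
$$
|\partial_\theta\Lambda(\pi_\theta)|\le\ell\left[\frac{\beta}{2(1-\gamma)^2}+\frac{\sqrt{\beta D}}{2(1-\gamma)}\right]\le G\alpha(1-\gamma)\ell.
$$
Integrate in $\theta$ and apply Lemma 2.1(b). Finally, $q_0\le G$ follows from Lemma 2.1(a) and $\|c\|_*\le1$. ∎

### B.4 Proof of Lemma 3.3

**Uniform bounds.** For $\lambda\in[0,L]$, every $Q_\lambda^\pi$ has span at most $D-\bar\xi$. Each actor step $\pi\mapsto\pi^+$ therefore satisfies
$$
\alpha\operatorname{osc}\log\pi^+\le(1-\omega)\alpha\operatorname{osc}\log\pi+\omega(D+\bar\xi).
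$$
From outer iteration $t_0$ on, every inner iterate has $\alpha\operatorname{osc}\log\pi\le2D+\bar\xi$. Hence $\operatorname{osc}A_\lambda^\pi\le3D$ for all $\lambda\in[0,L]$. The advantage has $\pi$-mean zero at each state, so its span is at most $6D$. Lemma 2.1(c) with $\lambda=\mu_t$ gives $W_t\le6D$.

**One actor step.** Write $\lambda=\lambda_t$, $A=A_\lambda^\pi$, and $u=\widehat Q-Q_\lambda^\pi$. Update (2) reads
$$
\alpha\log\pi^+=\alpha\log\pi+\omega(A+u)-\alpha\log\sum_a\pi(a|s)e^{\omega(A+u)(s,a)/\alpha}.
$$
Deleting $u$ changes the right side by at most $2\omega\xi_t$ at each entry, hence by at most $4\omega\xi_t$ in span. Jensen's inequality and Hoeffding's lemma give
$$
0\le\alpha\log\sum_a\pi(a|s)e^{\omega A(s,a)/\alpha}\le\frac{\omega^2(\operatorname{osc}A)^2}{8\alpha}.
$$

Define
$$
\mu^k=\lambda-(1-\omega)^kv_t,\qquad w^k=\alpha\log\pi_t^k-r_{\mu^k},\qquad z^k=\|w^k\|_*+(1-\omega)^k|v_t|.
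$$
Then $\mu^0=\mu_t$, $\mu^K=\mu_{t+1}$, and $r_{\mu^{k+1}}=(1-\omega)r_{\mu^k}+\omega r_\lambda$. Lemma 2.1(c) at $\pi=\pi_t^k$ now gives
$$
\|w^{k+1}-(1-\omega)w^k\|_*\le\frac{\omega^2(\operatorname{osc}A)^2}{8\alpha}+4\omega\xi_t,\qquad
\operatorname{osc}A\le\min\Big\{3D,\frac{z^k}{1-\gamma}\Big\}. \tag{13}
$$
With $\kappa=\omega D/[2\alpha(1-\gamma)]$, it follows that
$$
z^{k+1}\le(1-\omega+\kappa\omega)z^k+4\omega\xi_t. \tag{14}
$$
In particular, $z^k=O(z^0+\xi_t)$ for $k\le K$. Substituting this into (13) and summing over $k$ proves (8).

**Small steps.** Suppose the first entry attains the minimum in (6), so that $\kappa=\varepsilon/2\le1/32$. Put $\varrho=(1-\omega+\kappa\omega)^K$. Convexity in $\kappa$ gives $b\le\varrho\le b+\kappa h$. Iterating (14) and using $z^K=W_{t+1}+b|v_t|$ yields
$$
W_{t+1}\le(b+\kappa h)W_t+\kappa h|v_t|+\frac{4h\xi_t}{1-\kappa}.
$$
This implies (7) with $\Gamma=10$.

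**Long inner loops.** Suppose instead that $\varepsilon=30\chi^{K-1}/(1-\gamma)$. Theorem 2 of [9], at learning rate $(1-\gamma)\omega/\alpha$, states that $K$ steps of (2) satisfy
$$
\|\log\pi_{t+1}-\log B(\lambda)\|_\infty\le\frac2\alpha\left[C_1\chi^{K-1}+\frac{2\xi_t}{1-\gamma}\Big(1+\frac{\gamma}{(1-\gamma)\omega}\Big)\right],
$$
where
$$
C_1=\|Q_\lambda^{B(\lambda)}-Q_\lambda^{\pi_t}\|_\infty+2\alpha(1-\omega)\|\log B(\lambda)-\log\pi_t\|_\infty.
$$
The result is stated there for rewards in $[0,1]$. It is invariant under shifting the reward and under jointly rescaling the reward, $\alpha$, and $\xi_t$, so it applies to $r_\lambda$.

Lemma 2.1 gives $C_1\le3(W_t+|v_t|)/(1-\gamma)$. Moreover,
$$
W_{t+1}\le2\alpha\|\log\pi_{t+1}-\log B(\lambda)\|_\infty+b|v_t|,\qquad b\le\varepsilon/30.
$$
Therefore
$$
W_{t+1}\le\frac{2\varepsilon}5W_t+\frac{13\varepsilon}{30}|v_t|+\frac{8\xi_t}{\omega(1-\gamma)^2}.
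$$
Since $h\ge0.99$ in this case, (7) follows. ∎

### B.5 Proof of Theorem 4.1

Under (10), $G\varepsilon\le1/20$. Also $hq_0\le\omega KG\le1/(20\log2)$, because $D\ge\alpha\log2$. Since $4/\sqrt{20}+1/(20\log2)<1$, condition (9) follows.

Now assume (9). Then $0<\delta\le1$ and $G\varepsilon<\delta^2/16$, so Lemma 3.3 applies. Put
$$
e_t=\lambda_{t+1}-F(\mu_t),\qquad p_t=v_t+v_{t+1},\qquad n_t=p_t^2+e_t^2,\qquad Y_t=GW_t.
$$
Lemma 3.2 and (3) give $|e_t|\le Y_t+\zeta_t$. Throughout, $t\ge t_0$.

**Energy of the delayed loop.** Define
$$
\Phi(\mu)=\int_0^\mu(x-F(x))\,dx,\qquad E_t=\Phi(\mu_t)+\Phi(\mu_{t+1})+\frac{bh}2v_t^2.
$$
By (5), $\mu_{t+2}-\mu_t=hp_t$ and
$$
\Phi'(\mu_t)=e_t-v_{t+1}-hv_t=e_t-\frac{1+h}2p_t-\frac b2(v_{t+1}-v_t).
$$
Since $\Phi'$ is $(1+q_0)$-Lipschitz on $[0,L]$,
$$
\begin{aligned}
\Phi(\mu_{t+2})-\Phi(\mu_t)&\le hp_t\Phi'(\mu_t)+\frac{1+q_0}2h^2p_t^2\\
&=he_tp_t-\frac{h\delta}2p_t^2-\frac{bh}2(v_{t+1}^2-v_t^2).
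\end{aligned}
$$
Using $e_tp_t\le\delta p_t^2/4+e_t^2/\delta$, we obtain
$$
\frac4{h\delta}(E_{t+1}-E_t)\le-p_t^2+\frac{4e_t^2}{\delta^2}\le-n_t+\frac{10}{\delta^2}(Y_t^2+\zeta_t^2). \tag{15}
$$

**Control of the lag.** Write $F(\mu_t)-F(\mu_{t-1})=a_tv_{t-1}$ with $|a_t|\le hq_0=1-\delta$. Subtracting consecutive instances of $v_{t+1}=F(\mu_t)+e_t-\mu_{t+1}$ gives
$$
v_{t+1}=bv_t+a_tv_{t-1}+e_t-e_{t-1}.
$$
Equivalently,
$$
(1+b-a_t)v_t=p_t-a_tp_{t-1}-e_t+e_{t-1}.
$$
The coefficient on the left is at least $\delta$, so
$$
\delta^2v_t^2\le4(n_t+n_{t-1}). \tag{16}
$$

**Coupled dissipation.** By (7) and convexity of the square,
$$
Y_{t+1}^2\le(1-h/2)Y_t^2+hG^2(\varepsilon^2v_t^2+\Gamma^2\xi_t^2).
$$
Together with $G\varepsilon\le\delta^2/16$ and (16), this gives
$$
\frac{24}{h\delta^2}(Y_{t+1}^2-Y_t^2)\le-\frac{12Y_t^2}{\delta^2}+\frac38(n_t+n_{t-1})+\frac{24G^2\Gamma^2\xi_t^2}{\delta^2}. \tag{17}
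$$
Define $\mathcal V_t$ and $N_t\ge0$ by
$$
\mathcal V_t=\frac{4E_t}{h\delta}+\frac{24Y_t^2}{h\delta^2}+\frac{n_{t-1}}2,\qquad
N_t^2=\frac{n_t+n_{t-1}}8+\frac{2Y_t^2}{\delta^2}.
$$
Adding (15), (17), and the increment $(n_t-n_{t-1})/2$ yields
$$
\mathcal V_{t+1}\le\mathcal V_t-N_t^2+24\eta_t^2/\delta^2. \tag{18}
$$

**Part (ii).** We have
$$
|\lambda_t-F(\mu_t)|\le|e_{t-1}|+|v_{t-1}|\le\sqrt{2n_{t-1}}+|v_t|.
$$
Lemmas 2.1 and 3.2 give $\alpha(1-\gamma)d_H(\pi_t,B(\lambda_t))\le W_t+|v_t|$ and $|F(\mu_t)-\Lambda(\pi_t)|\le Y_t$. With (16), it follows that
$$
\max\{\mathrm{Res}_t,\ |F(\mu_t)-\mu_t|\}\le2Y_t+2|v_t|+\sqrt{2n_{t-1}}\le17N_t/\delta. \tag{19}
$$
The values $E_t$ lie in an interval of length $3L^2$. Also $Y_t\le6GD$, $n_t\le5L^2$, and $L\le GD$. Hence the values $\mathcal V_t$ lie in an interval of length $900G^2D^2/(h\delta^2)$. Summing (18) and applying (19) proves (ii), with $C_0=17^2\cdot900$.

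**Parts (i) and (iii).** Let
$$
\varphi(x)=x+\max\big\{\operatorname{dist}(\mu,\mathcal E):\mu\in[0,L],\ |F(\mu)-\mu|\le17x/\delta\big\}.
$$
This function is nondecreasing, and $\varphi(x)\to0$ as $x\to0$ by compactness. For regular $d$, the zeros of $F(\mu)-\mu$ are simple by Lemma 3.1, so $\varphi(x)=O(x)$.

Below, $c_1,c_2,c_3$ are constants independent of the initialization and the error sequences. Call the numbers $8\Phi(\bar\lambda)/(h\delta)$, for $\bar\lambda\in\mathcal E$, the *critical levels*. The derivative $\Phi'$ is Lipschitz and vanishes on $\mathcal E$. By (19), $\mathrm{Err}_t\le c_1\varphi(N_t)$, and $\mathcal V_t$ lies within $c_2\varphi(N_t)^2$ of a critical level.

Suppose $\eta_t\le\eta$ for all large $t$, and put $x=5\eta/\delta$. If $\mathcal V_{t+1}>\mathcal V_t$ at such a time, (18) forces $N_t\le x$ and $\mathcal V_{t+1}-\mathcal V_t\le x^2$. The whole interval $[\mathcal V_t,\mathcal V_{t+1}]$ then lies within $(c_2+1)\varphi(x)^2$ of a critical level.

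Every number strictly between $\liminf\mathcal V_t$ and $\limsup\mathcal V_t$ is crossed upward infinitely often. Therefore
$$
\limsup_t\mathcal V_t-\liminf_t\mathcal V_t\le2|\mathcal E|(c_2+1)\varphi(x)^2.
$$
By (18), $N_t^2\le\mathcal V_t-\mathcal V_{t+1}+x^2$ for large $t$, so $\limsup_tN_t\le c_3\varphi(x)$. This proves (iii), with $\psi(\eta)=c_1\varphi\big(2c_3\varphi(5\eta/\delta)\big)$.

If $\eta_t\to0$, letting $\eta\downarrow0$ gives $N_t\to0$. Then $v_t$, $W_t$, $\operatorname{dist}(\mu_t,\mathcal E)$, and $\mu_{t+1}-\mu_t$ all tend to zero. Since $\mathcal E$ is finite, $\mu_t$ converges to one $\bar\lambda\in\mathcal E$. Hence $\lambda_t\to\bar\lambda$, and $\pi_t\to B(\bar\lambda)$ by Lemma 2.1. This proves (i).

**Part (iv).** Let $\bar\lambda$ be the limit from (i). Put $X_t=(\mu_t-\bar\lambda,\lambda_t-\bar\lambda,w_t)$, with $w_t$ taken modulo $\mathcal N$, so that $X_t\to0$. The policy $\pi_t$ is soft-optimal for $r_{\mu_t}+w_t$ and is thus a smooth function of $X_t$. Lemma 3.1, (3), (5), and (8) give
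$$
X_{t+1}=\mathcal MX_t+o(|X_t|)+O(\vartheta^t),\qquad
\mathcal M=\begin{pmatrix}b&h&0\\F'(\bar\lambda)&0&*\\0&0&bI\end{pmatrix}.
$$
The eigenvalues of $\mathcal M$ are $b<1$ and the roots of $z^2-bz-hF'(\bar\lambda)$. None lies on the unit circle:

- Nonreal roots have $|z|^2=h|F'(\bar\lambda)|<1$.
- The root $z=1$ would require $F'(\bar\lambda)=1$, which regularity excludes.
- The root $z=-1$ would require $hF'(\bar\lambda)=1+b\ge1$.

Split $X=X^s+X^u$ into stable and unstable components. Choose norms with $|\mathcal MX^s|\le\nu_1|X^s|$ and $|\mathcal MX^u|\ge\nu_2|X^u|$, where $\vartheta<\nu_1<1<\nu_2$. Fix $\iota>0$ with $\nu:=\nu_1+2\iota<1<\nu_2-2\iota$.

Put $x_t=|X_t^s|+c_4\vartheta^t$ and $y_t=|X_t^u|$. For a large enough constant $c_4$ and all large $t$,
$$
x_{t+1}\le\nu_1x_t+\iota(x_t+y_t),\qquad y_{t+1}\ge\nu_2y_t-\iota(x_t+y_t).
$$
If $y_t>x_t$ at one such time, this inequality persists and $y_t$ grows geometrically. That contradicts $X_t\to0$. Hence $y_t\le x_t$ and $x_{t+1}\le\nu x_t$ for all large $t$. So $X_t=O(\nu^t)$, and Lemma 2.1 gives (iv). ∎

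### B.6 Proof of Proposition 4.2

Take actions $\{0,1\}$, $r(a)=c(a)=a$, and $d=2-1/\beta$. Let $\operatorname{sig}(x)=1/(1+e^{-x})$. Then $B(\mu)$ plays action $1$ with probability $\operatorname{sig}(1-\mu)$, and every full-support policy equals $B(\mu)$ for a unique $\mu\in\mathbb R$.

Write $\pi_t=B(\mu_t)$ and $h_t=1-(1-\omega)^{K_t}$. Since $Q_\lambda^\pi(1)-Q_\lambda^\pi(0)=1-\lambda$, exact SDLA is
$$
\mu_{t+1}=(1-h_t)\mu_t+h_t\lambda_t,\qquad\lambda_{t+1}=F(\mu_t). \tag{20}
$$
The tilted law is a product measure, so
$$
g_{B(\mu)}'(\lambda)=d+\frac\lambda\beta-2\operatorname{sig}(1-\mu)-\sum_{j\ge0}2^{-j}\operatorname{sig}\Big(1-\mu+\frac{2^{-j}(1-\lambda)}\tau\Big).
$$
This vanishes at $(\mu,\lambda)=(1,1)$. Its $\mu$-derivative lies in $(0,1]$, and its $\lambda$-derivative is at least $1/\beta$. Thus $F$ is nonincreasing, $q_0\le\beta$, $\mathcal E=\{1\}$, and $F(\mu)=1$ only at $\mu=1$.

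At $(1,1)$ the two derivatives equal $1$ and $1/\beta+1/(3\tau)$. Hence
$$
F'(1)=-\frac{\beta}{1+\beta/(3\tau)},
$$
and $h|F'(1)|>1$ for large $\tau$.

The limiting Jacobian of (20) at $(1,1)$ has characteristic polynomial $z^2-(1-h)z+h|F'(1)|$. Its roots are nonreal, with $|z|^2=h|F'(1)|>1$. In an adapted norm, (20) therefore expands the distance to $(1,1)$ by a fixed factor, in a neighborhood of $(1,1)$ and for all large $t$.

A convergent orbit has limit $(1,1)$, so it must reach that point in finite time. But $(\mu_{t+1},\lambda_{t+1})=(1,1)$ forces $\mu_t=1$ and then $\lambda_t=1$. The orbit therefore started at $(1,1)$. ∎

### B.7 Proofs of Corollaries 4.3 and 4.4

**Feasibility.** As in [1], comparing $\bar\pi=B(\bar\lambda)$ with $\pi_s$ gives $\bar\lambda\,(J^c(\bar\pi)-d+\sigma)\le\Delta$. If $\bar\lambda=L$, then $J^c(\bar\pi)<d$.

If $\bar\lambda<L$, then (12) gives $J^c(\bar\pi)+m_{\bar\pi}(\bar\lambda)<d+L/\beta$. The tilted law has density at least $e^{-D/\tau}$ and $C\ge0$, so $m_{\bar\pi}(\bar\lambda)\ge e^{-D/\tau}J^c(\bar\pi)$. This proves the bound.

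For $\beta\ge Le^{D/\tau}/d$, the bound reads $J^c(\bar\pi)<d$. Since $J^c(\pi_t)\to J^c(\bar\pi)$, all late iterates are feasible. ∎

**Optimality.** Adding the optimality inequalities for $B(\lambda)$ and $B(\lambda')$ shows that $J^c\circ B$ is nonincreasing. By (11), as $\tau\to\infty$ we have $\beta^\star(\tau)\to\lambda^\star/d$. At $\beta=\beta^\star(\tau)$, uniformly on $[0,L]$,
$$
S'(\lambda)\longrightarrow2(J^c\circ B)'(\lambda)-d/\lambda^\star\le-d/\lambda^\star.
$$
So $S'<0$ on $[0,L]$ for all large $\tau$. Matching gives $S(\lambda^\star)=d$. Hence $d$ is regular, and $\mathcal E=\{\lambda^\star\}$ by (12). Apply Theorem 4.1. ∎

### B.8 Proof of Proposition 4.5

Take $\gamma=1/2$, $L=2$, $d=0.55$, and two actions. The process starts in a state with zero reward and cost. The other three states are absorbing, with action-independent rewards and costs.

- Action 1 leads to the state with $(r,c)=(1.6,0.6)$.
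- Action 2 leads with equal probability to the states with $(r,c)=(0,0)$ and $(r,c)=(3,1)$.

Because $\sum_{j\ge1}2^{-j}=1$, these pairs are also the returns $(R,C)$. Action 2 has mean cost $0.5<d$, so the problem is strictly feasible.

The policy $B(\lambda)$ chooses action 1 with probability $\operatorname{sig}\big((1-\lambda)/(10\alpha)\big)$. Hence $J^c(B(1))=d$ and $\lambda^\star=1$ for every $\alpha$. At $\tau=1$,
$$
m^\star:=m_{B(1)}(1)=\frac{1.2e+e^2}{(1+e)^2}\in(0.770,0.771),\qquad\beta^\star(1)=1/m^\star.
$$
As $\alpha\to0$,
$$
\begin{aligned}
S(0.9)&\to1.2-0.9\,m^\star<0.51,\\
S(1.05)&\to0.5+\operatorname{sig}(1.95)-1.05\,m^\star>0.56.
\end{aligned}
$$
For small $\alpha$ we thus have $S(0.9)<d=S(1)<S(1.05)$. By (12), there are equilibria in $[0,0.9)$, at $1$, and in $(1.05,2]$.

The strict inequalities persist if $\rho$ is perturbed slightly to full support, with $d=J^c(B(1))$ and $\beta^\star(1)$ recomputed. The example therefore also holds under the coverage assumption of [1]. ∎
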